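\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ep}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of the Lipschitz Constant\\ in Variational Quantum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far Lipschitz bandit methods for variational quantum algorithms can be improved. Wanner, Jonasson, Carlsson and Dubhashi optimize one circuit parameter to accuracy $\ep$ with $\tilde O(L/\ep^3)$ shots, using only that the landscape is $L$-Lipschitz. We show that when the rewards are known to come from a black-box circuit on $n$ qubits, the optimal worst-case number of shots is $\tilde\Theta(\min\{L/\ep^3,\,8^n/\ep^2\})$. The Lipschitz rate is therefore optimal until $L/\ep$ reaches $8^n$, although the landscape is described by only $O(4^n)$ real numbers. For any fixed number $d$ of parameters the answer is $\tilde\Theta(\min\{B,4^n\}^{d-1}\min\{B,8^n\}/\ep^2)$ with $B=L/\ep$. If $L$ bounds the norms of the generators, the same formula holds with $B=L$. The lower bound covers all adaptive learners. It rests on circuits whose optimum is hidden by moment matching. Finally, we show that $\tilde O(4^{(d+1)n}/\ep^2)$ shots suffice with no bound on the Lipschitz constant at all.
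\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) runs a circuit with tunable real parameters and leaves the tuning to a classical optimizer~\cite{cerezo}. The optimizer never sees its objective. Each run of the circuit, or \emph{shot}, yields one random measurement outcome. On the flat landscapes known as barren plateaus, the number of shots can be prohibitive~\cite{larocca}.

Wanner, Jonasson, Carlsson and Dubhashi~\cite{wanner} proposed to treat this task as best arm identification in a continuous bandit. Parameter values are arms, shots are rewards, and the expected reward is $L$-Lipschitz. For one parameter they give an instance specific lower bound and an algorithm, Reject and Refine (RR), whose sample bound meets it up to a logarithm. In the worst case this bound is $\tilde O(L/\ep^3)$. They leave the extension to several parameters open. Zhao~\cite{zhao} has since given nearly matching instance specific bounds for Lipschitz bandits in every dimension $d$, with worst case $L^d/\ep^{d+2}$. Substantial further progress must therefore use the fact that the rewards come from a circuit.

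How much is this fact worth? A Lipschitz method has to consider about $L/\ep$ values of a parameter. A one-parameter landscape on $n$ qubits is a sum of at most $4^n$ harmonics, so one might expect the Lipschitz rate to become wasteful once $L/\ep$ exceeds $4^n$. We show that the threshold is $8^n$. Below it, the circuit structure saves at most logarithmic factors. Above it, the Lipschitz constant costs at most logarithmic factors. Our contributions are the following.
\begin{itemize}
\item We prove a lower bound for all adaptive learners and every fixed number of parameters (Theorem~\ref{thm:lower}). For one parameter it is of order $\min\{L/\ep^3,\,8^n/(n^4\ep^2)\}$. No bound of the characteristic-time form used in~\cite{wanner,zhao} can reach this value.
\item We give two algorithms that together match the lower bound up to logarithms (Corollary~\ref{cor:main}). With two or more parameters there are three regimes, separated at $L/\ep=4^n$ and $L/\ep=8^n$.
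\item We show that in the last regime, knowing the spectra of the generators saves a factor $\tilde\Theta(2^n)$.
\item We remove the Lipschitz assumption altogether, at the cost of a further factor $\tilde O(2^n)$ (Corollary~\ref{cor:free}).
\end{itemize}

\section{Related Work}

\paragraph*{Continuous bandits}
Regret in Lipschitz bandits is treated in~\cite{bubeck,kleinberg}, and pure exploration in~\cite{montbrun,wanner,zhao}. The lower bounds of~\cite{wanner,zhao} change the measure from one instance to an alternative, as in~\cite{kaufmann}. The alternatives are general Lipschitz functions, so these bounds do not apply to a learner that only has to succeed on $n$-qubit circuits.

\paragraph*{Shot complexity of VQAs}
Harrow and Napp~\cite{harrow} prove query lower bounds near an optimum. Arrasmith et al.~\cite{arrasmith} show that barren plateaus affect gradient-free optimizers. Dolzhkov, Ghandchi and Theis~\cite{dolzhkov} hide a peak by a random shift and obtain a bound exponential in the number of parameters. We also use a random shift, but the number of parameters is fixed and the difficulty comes from the unknown spectra. The Fourier expansion of a landscape is well known~\cite{vidal,wierichs} and has been used for global optimization~\cite{sakos}.

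\paragraph*{Signals with unknown frequencies}
A sum of $k$ harmonics can be learned without a frequency gap~\cite{chen}, and Ostrovskii~\cite{ostrovskii} obtains mean squared error $\tilde O(k/T)$ from $T$ noisy samples. Passing from mean square to uniform error can cost another factor $k$. With $k=4^n$, this route leads to $16^n/\ep^2$ shots, whereas the usual hidden peak gives a lower bound of $4^n/\ep^2$. We know of no earlier result that closes this gap.

\paragraph*{Techniques}
Priors with matching moments are a standard source of lower bounds~\cite{lepski,cai}. They were combined with Lindeberg replacement for non-adaptive queries in~\cite{cdst}. Our upper bounds use reproducing filters~\cite{juditsky,ostrovskii}, windows that shrink towards the boundary as in~\cite{ostrovskii}, and pairwise comparison of estimators in the style of~\cite{goldenshluger}. They also use Levin's multi-scale sampling strategy~\cite{goldreich} and the pigeonhole argument for quantum recurrence~\cite{bocchieri}.

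\section{Preliminaries}

Throughout, the number of parameters $d\ge1$ is fixed and $N=2^n$.

\subsection{Circuits as continuous bandits}

A circuit on $n$ qubits consists of a state $\rho$, an observable $0\preceq O\preceq I$, unitaries $W_0,\dots,W_d$ and Hermitian generators $V_1,\dots,V_d$. Put
\[
U(x)=W_de^{-\ii x_dV_d}\cdots W_1e^{-\ii x_1V_1}W_0,\qquad \mu(x)=\operatorname{Tr}[O\,U(x)\rho\,U(x)^\dagger].
\]
Playing the arm $x\in[0,1]^d$ measures $O$ in the state $U(x)\rho U(x)^\dagger$. The reward lies in $[0,1]$ and has mean $\mu(x)$. We call $\mu$ the \emph{landscape}. Freezing all but $d$ parameters of a larger circuit gives an instance of this form.

Let $\lambda_{i,1},\dots,\lambda_{i,N}$ be the eigenvalues of $V_i$. Inserting rank-one spectral decompositions gives
\begin{equation}\label{eq:fourier}
\mu(x)=\sum_{a,b\in[N]^d}c_{a,b}\prod_{i=1}^d e^{-\ii x_i(\lambda_{i,a_i}-\lambda_{i,b_i})},\qquad |c_{a,b}|\le1 .
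\end{equation}
This formula and the bounds $0\le\mu\le1$ hold on all of $\RR^d$. Since $\|O-I/2\|\le1/2$, we also have
\begin{equation}\label{eq:lip}
|\mu(x)-\mu(x')|\le\sum_i\|e^{-\ii x_iV_i}-e^{-\ii x_i'V_i}\|\le\sum_i\|V_i\|\,|x_i-x_i'| .
\end{equation}

\subsection{Problem statement}

Let $L\ge1$ and $0<\ep,\delta\le1/2$. The learner knows $d$, $n$ and one of the following promises. To each promise we attach a \emph{resolution} $B$.
\begin{itemize}
\item[] (Lip) The landscape is $L$-Lipschitz in each coordinate on $[0,1]^d$. Here $B=L/\ep$.
\item[] (Gen) The generators satisfy $\|V_i\|\le L$. Here $B=L$.
\end{itemize}
The first is the smoothness assumption of~\cite{wanner}. The second implies the first by~\eqref{eq:lip}. Apart from this, the circuit is a black box, as it is for RR.

A learner may be adaptive and randomized. It is \emph{$(\ep,\delta)$-PAC} if, on every circuit that satisfies the promise, it stops after a finite number $\tau$ of shots and returns $\hat x$ with
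\[
\Pr\Big(\mu(\hat x)\ge\max_{[0,1]^d}\mu-\ep\Big)\ge1-\delta .
\]
We measure the error in value because a circuit need not have a unique maximizer. This is also the guarantee that the analysis of RR provides. The \emph{shot complexity} $Q$ is the infimum, over such learners, of the worst-case value of $\E[\tau]$.

\paragraph*{Notation}
Positive constants $c,C$ depend only on $d$ and may change from line to line. Unless stated otherwise, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(L/\ep)$. We write $\ee(t)=e^{2\pi\ii t}$, and $\|t\|$ for the distance from a real number $t$ to $\ZZ$. The kernel $D_\ell(y)=\ell^{-1}\sum_{\omega=0}^{\ell-1}\ee(\omega y)$ satisfies
\begin{equation}\label{eq:dirichlet}
D_\ell(0)=1,\qquad |D_\ell(y)|\le\min\Big\{1,\frac1{2\ell\|y\|}\Big\},\qquad\int_0^1|D_\ell|^2=\frac1\ell .
\end{equation}

\section{Lower bound}\label{sec:lower}

We first record what a change of measure gives, and then state the main lower bound. The proofs are in Appendix~\ref{app:lower}. Both results assume
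\begin{equation}\label{eq:range}
n\ge n_0,\qquad B\ge B_0,\qquad \ep\le\ep_0,\qquad\delta\le1/4,
\end{equation}
where $n_0,B_0,\ep_0$ are positive constants that depend only on $d$.

\subsection{Known generators}

\begin{proposition}\label{prop:known}
Assume~\eqref{eq:range}. Under either promise,
\[
Q\ge c\,\min\{B,4^n\}^d\,\frac{\log(1/\delta)}{\ep^2},
\]
even if the learner is told the generators.
\end{proposition}

The proof hides a product of kernels $D_\ell$ in a flat landscape and argues as usual. Theorem~\ref{thm:gc} will show that the coefficient of $\log(1/\delta)$, as $\delta\to0$, is at most $C4^{dn}\log^d(N/\ep)/\ep^2$, even for unknown generators. Hence no bound of the form $\log(1/\delta)/c^*(\mu)$ can exceed $4^{dn}/\ep^2$ at constant confidence by more than this logarithmic factor.

\subsection{Unknown generators}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range}. Under either promise,
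\[
Q\ge\frac{c}{\ep^2}\,\min\Big\{B,\frac{8^n}{n^4}\Big\}\,\min\Big\{B,\frac{4^n}{n^2}\Big\}^{d-1}.
\]
The hard circuits start in $|0\cdots0\rangle$, have diagonal generators and measure one qubit. Their landscapes are $1$-periodic in every coordinate.
\end{theorem}

We describe the construction for $d=1$. The landscape is
\[
\mu(x)=\tfrac12+\eta\re\big[a_1(x-s)\,a_2(x-s)\big],
\]
where $\eta$ is a constant multiple of $\ep$ and $s$ is a random shift. Each factor $a_f$ is an average of about $N$ harmonics with random frequencies and random complex amplitudes. The amplitudes have positive mean, so the harmonics add up at $x=s$. Elsewhere they mostly cancel, and each factor has size about $N^{-1/2}$. Away from the peak, one harmonic thus changes the reward by about $\ep N^{-3/2}$, and detecting it takes $N^3/\ep^2$ shots.

This is not yet a lower bound. With far fewer shots the learner already sees the joint effect of the harmonics, and might extract $s$ from it. We compare with a landscape whose amplitudes are rotation invariant, which carries no information about $s$, and we exchange the amplitudes one at a time. Each exchange must cost only a small multiple of $1/N$. The following lemma makes this possible.

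\begin{lemma}\label{lem:moments}
For every $n\ge1$ there are complex random variables $\xi^0,\xi^1$ such that:
\begin{enumerate}
\item[(i)] $\xi^0$ is rotation invariant, and $\theta:=\E\xi^1$ lies in $[1/8,1/2]$;
\item[(ii)] both satisfy $|\xi|\le n^2$, $\E|\xi|\le4$ and $\E|\xi|^2\le24$;
\item[(iii)] both have the same moments $\E[\xi^p\bar\xi^{\,q}]$ for $2\le p+q\le2n$.
\end{enumerate}
\end{lemma}

The means differ by a constant, which creates the peak, but all other moments up to order $2n$ agree. We expand the output probabilities of an adaptive learner in powers of one amplitude. Orders $2$ to $2n$ cancel, and the higher orders are exponentially small. The first order is governed by a narrow kernel centred at $s$, which the learner has to find by search.

\section{Algorithms}\label{sec:alg}

Two algorithms are needed, one for $B\le8^n$ and one for larger $B$. The details and proofs are in Appendix~\ref{app:alg}.

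\subsection{Moderate resolution}

A windowing argument reduces the task to estimating a function $g$ on a cyclic grid $\ZZ_q^d$ uniformly. Up to logarithms, $q=B$, and $g$ has $k=\min\{B,4^n\}$ unknown frequencies in each coordinate. We cannot afford to find all of them. We find the strong ones and let $P_i$ be the projection onto them in coordinate $i$. The weak frequencies have little total energy, so they can add up to a significant error only on about $k$ of the hyperplanes $x_i=t$. These hyperplanes are located and sampled directly.

\begin{algorithm}[ht]
\caption{Screen and Project}\label{alg:sp}
\KwIn{samples of $g:\ZZ_q^d\to[0,1]$, sparsity $k$, accuracy $\ep$.}
\For{$i=1,\dots,d$}{
Find a set $F_i$ of frequencies in coordinate $i$ that contains all strong ones\;
Let $P_i$ be the projection onto $F_i$\;
Find a small set $H_i$ that contains all $t$ for which $g-P_ig$ is large on $\{x_i=t\}$\;}
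\KwOut{for every $x$, an estimate of $\big(\prod_{i:\,x_i\notin H_i}P_i\big)g$ at $x$.}
\end{algorithm}

\begin{theorem}\label{thm:sp}
Under either promise,
\[
Q\le C\,\frac{B\,\min\{B,4^n\}^{d-1}}{\ep^2}\,\log^C(L/\ep)\,\log(1/\delta).
\]
\end{theorem}

\subsection{High resolution}

The second algorithm uses that the $N^2$ frequencies in each coordinate are differences of only $N$ eigenvalues. A \emph{guess} is a discretized list of these eigenvalues. For each pair of guesses we build a linear estimator of $\mu(x)$ with variance about $N^{2d}$ per shot, which is nearly unbiased if either guess is right. A union bound over the guesses costs a factor of about $N$.

\begin{algorithm}[ht]
\caption{Guess and Compare}\label{alg:gc}
\KwIn{the bandit, grid size $K$, accuracy $\ep$, confidence $\delta$.}
Draw a product grid $X$ with random offsets and random spacings in $[1/(2K),1/K]$\;
Play independent uniformly random arms of $X$\;
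For all guesses $g,g'$ and all $x\in X$, compute an estimate $\hat\mu_{\{g,g'\}}(x)$\;
Pick $g$ such that, for every $x$, the values $\hat\mu_{\{g,g'\}}(x)$ vary by at most $\ep/6$ with $g'$\;
\KwOut{a maximizer of $\hat\mu_{\{g,g\}}$ on $X$.}
\end{algorithm}

\begin{theorem}\label{thm:gc}
Assume \textup{(Lip)}, where $L=\infty$ is allowed, and let
\[
K=\Big\lceil\min\big\{2dL/\ep,\ 16d\,\lceil4\pi d/\ep\rceil^N/\delta\big\}\Big\rceil .
\]
Algorithm~\ref{alg:gc} is $(\ep,\delta)$-PAC with
\[
C\,\frac{N^{2d}\log^d(N/\ep)}{\ep^2}\,\Big(N\log\frac{KN}{\ep}+\log\frac1\delta\Big)
\]
non-adaptive shots. If the tuple of spectra of the generators lies in a known list of $e^H$ candidates, then $N\log(KN/\ep)$ can be replaced by $H+\log K$.
\end{theorem}

Combining the bounds determines the shot complexity.

\begin{corollary}\label{cor:main}
Assume~\eqref{eq:range} and fix $\delta$. Under either promise,
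\[
Q=\tilde\Theta\big(\ep^{-2}\big)\cdot
\begin{cases}
B^d & \text{if } B\le4^n,\\
B\cdot4^{(d-1)n} & \text{if } 4^n\le B\le8^n,\\
2^{(2d+1)n} & \text{if } B\ge8^n.
\end{cases}
\]
In particular, $Q=\tilde\Theta(\min\{L/\ep^3,8^n/\ep^2\})$ for $d=1$ under \textup{(Lip)}. For $B\ge8^n$ and uniformly in $\delta\le1/4$, the shot complexity is $\tilde\Theta(4^{dn}(2^n+\log(1/\delta))/\ep^2)$. With known spectra it is $\tilde\Theta(4^{dn}\log(1/\delta)/\ep^2)$.
\end{corollary}

Thus, up to logarithms, the worst-case bound of RR is optimal for circuits exactly when $L/\ep\le8^n$. For $d\ge2$, the Lipschitz rate $L^d/\ep^{d+2}$ is optimal only up to $L/\ep=4^n$.

The number $K$ stays finite when $L=\infty$. The reason is recurrence: however fast a landscape oscillates, its near-optimal arms have a measure bounded below in terms of $d$, $n$ and $\ep$.

\begin{corollary}\label{cor:free}
For fixed $\delta$, there is a learner that knows only $d$ and $n$, is $(\ep,\delta)$-PAC on all $n$-qubit circuits, and uses $O\big(4^{(d+1)n}\,\ep^{-2}\log^{d+1}(N/\ep)\big)$ shots.
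\end{corollary}

\paragraph*{Computational complexity}
Our upper bounds concern shots. Algorithm~\ref{alg:gc} enumerates all guesses, and its running time is at least exponential in $N$.

\section{Conclusion and Outlook}

We determined, up to logarithms, the worst-case number of shots needed to optimize a fixed number of parameters of a black-box circuit. The Lipschitz model of Wanner et al.\ remains accurate for quantum landscapes well beyond the point that a count of degrees of freedom suggests. The extra factor $2^n$ is the cost of not knowing the spectra.

The hard circuits have descriptions of exponential length. By the last part of Theorem~\ref{thm:gc}, this is unavoidable for a bound of this size. We have not optimized the dependence of the constants on $d$.

Two questions remain. First, our bounds agree up to powers of $\log(L/\ep)$, which are polynomial in $n$ when $L/\ep\le2^{\mathrm{poly}(n)}$. With no bound on $L$, we only locate the exponent of $N$ between $2d+1$ and $2d+2$. Second, we do not know whether $\tilde O(8^n/\ep^2)$ shots can be attained for one parameter in time polynomial in $N$, $1/\ep$ and $\log L$.

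\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

Both appendices use the following fact. It follows from Bernstein's inequality $\|f'\|_\infty\le2\pi\ell\|f\|_\infty$ for trigonometric polynomials.
\begin{itemize}
\item[] (S) If $f(y)=\sum_{|\omega|\le\ell}f_\omega\ee(\omega y)$, then $\|f\|_\infty\le2\max_{j\in\ZZ}|f(j/(8\ell))|$.
\end{itemize}
We start by showing that the landscapes we need come from circuits.

\begin{lemma}\label{lem:circuit}
Let $4d(M+2)\le N$ and $0\le\eta\le1/2$. For $f\in[2d]$ let $a_f(y)=\sum_{k=1}^M\alpha_{f,k}\ee(\omega_{f,k}y)$, where $\sum_k|\alpha_{f,k}|\le1$ and $0\le\omega_{f,k}\le\ell$. Then
\[
\mu(x)=\frac12+\eta\re\prod_{i=1}^da_{2i-1}(x_i)\,a_{2i}(x_i)
\]
is the landscape of an $n$-qubit circuit that starts in $|0\cdots0\rangle$ and measures one qubit. Its generators are diagonal, depend only on the $\omega_{f,k}$, and have norm at most $2\pi\ell$. The landscape is $4\pi\eta\ell$-Lipschitz in each coordinate.
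\end{lemma}

\begin{proof}
A sum $\sum_k\alpha_k\ee(\omega_ky)$ with $\sum_k|\alpha_k|\le1$ equals $\langle u|e^{-\ii yH}|v\rangle$ for unit vectors $u,v\in\CC^{M+2}$. Indeed, put $\gamma=(1-\sum_k|\alpha_k|)^{1/2}$ and, with $0/0=0$,
\[
H=-2\pi\operatorname{diag}(\omega_1,\dots,\omega_M,0,0),\quad u=\big((\sqrt{|\alpha_k|})_k,\gamma,0\big),\quad v=\big((\alpha_k/\sqrt{|\alpha_k|})_k,0,\gamma\big).
\]
Let $(u_f,H_f,v_f)$ represent $a_f$ for odd $f$ and $\bar a_f$ for even $f$. Place these triples in $2d$ disjoint blocks of basis vectors of the last $n-1$ qubits.

Let $V_i$ be $H_{2i-1}\oplus H_{2i}$ on blocks $2i-1$ and $2i$, and zero elsewhere. Let $W_0$ prepare $(v_1+v_2)/\sqrt2$. For $1\le i<d$, let $W_i$ swap $u_f$ with $v_{f+2}$ for $f\in\{2i-1,2i\}$ and fix the orthogonal complement of these four vectors. Only the component along $u_f$ passes from block $f$ to block $f+2$. By induction, the vector $\psi$ after the last rotation therefore satisfies
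\[
\langle u_{2d-1}|\psi\rangle=\tfrac1{\sqrt2}\prod_ia_{2i-1}(x_i),\qquad\langle u_{2d}|\psi\rangle=\tfrac1{\sqrt2}\prod_i\overline{a_{2i}(x_i)} .
\]
The operator $E=I/2+\eta(|u_{2d}\rangle\langle u_{2d-1}|+|u_{2d-1}\rangle\langle u_{2d}|)$ has $0\preceq E\preceq I$ and $\langle\psi|E|\psi\rangle=\mu(x)$. Let $W_d$ be a unitary extension of the isometry $|0\rangle\otimes\phi\mapsto|0\rangle\otimes\sqrt{I-E}\,\phi+|1\rangle\otimes\sqrt E\,\phi$, and let $O=|1\rangle\langle1|\otimes I$. The Lipschitz bound follows from $|a_f|\le1$ and $|a_f'|\le2\pi\ell$.
\end{proof}

For the rest of this appendix, $M=\lfloor N/(4d)\rfloor-2$. All rewards are Bernoulli variables.

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Let $p=\min\{M,\lfloor\sqrt{B/(16\pi)}\rfloor\}$ and $\ell=p^2$. By~\eqref{eq:range} we may assume $\ell\ge16$ and $\ep\le1/16$. Since $D_p(y)D_p(py)=D_\ell(y)$, Lemma~\ref{lem:circuit} realizes the landscapes
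\[
\mu_s(x)=\tfrac12+4\ep\re\prod_iD_\ell(x_i-s_i),\qquad s\in[0,1]^d,
\]
and the constant $1/2$, all with the same generators and within the promise. Let $P_s$ and $P$ be the corresponding laws of a run of a PAC learner.

Let $A_s$ be the event $\|\hat x_1-s_1\|\le1/\ell$. By~\eqref{eq:dirichlet}, it holds whenever $\hat x$ is $\ep$-optimal for $\mu_s$, so $P_s(A_s)\ge1-\delta$. For uniform $s$, the mean of $P(A_s)$ is at most $1/8$. By the chain rule,
\[
\mathrm{KL}(P\,\|\,P_s)\le C\,\E_P\sum_{t\le\tau}\big(\mu_s(x_t)-\tfrac12\big)^2,
\]
where $x_t$ is the arm played at time $t$. The mean of the right side over $s$ is at most $C\ep^2\ell^{-d}\E_P[\tau]$. By Markov's inequality, there is an $s$ for which $P(A_s)$ and the divergence are both at most three times their means. Data processing gives
\[
C\ep^2\ell^{-d}\,\E_P[\tau]\ge\mathrm{kl}(3/8,1-\delta)\ge c\log(1/\delta),
\]
where $\mathrm{kl}$ is the binary relative entropy. Finally, $\ell\ge c\min\{B,N^2\}$.
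\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For $j\in[n]$ let $w_j=\prod_{i\in[n]\setminus\{j\}}(1-j^4/i^4)^{-1}$. These are the Lagrange weights for evaluating a polynomial at $0$ from its values at $1^4,\dots,n^4$. Hence
\begin{equation}\label{eq:lagrange}
\sum_jw_j=1,\qquad\sum_jw_jj^{4r}=0\quad(1\le r\le n-1).
\end{equation}
We have
\[
\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(n-j)!\,(n+j)!}{2\,(n!)^2}\ge\frac12,\qquad\prod_{i\ne j}\Big(1+\frac{j^2}{i^2}\Big)\ge2^{j-1},
\]
so $|w_j|\le2^{2-j}$. Also $w_1\ge1$. Therefore $Z=\sum_j|w_j|/j^2$ lies in $[1,4]$.

Draw $J$ with $\Pr(J=j)=|w_j|/(Zj^2)$. For $\beta\in\{0,1\}$, draw an angle $\Phi$ with conditional density $(1+\beta\operatorname{sgn}(w_J)\cos\phi)/(2\pi)$, and put $\xi^\beta=J^2e^{\ii\Phi}$. Then $\xi^0$ is rotation invariant. Moreover $\E|\xi|\le\sum_j|w_j|\le4$ and $\E|\xi|^2\le4\sum_jj^22^{-j}\le24$, which gives (ii).

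The moments $\E[\xi^p\bar\xi^{\,q}]$ of $\xi^1$ and $\xi^0$ agree unless $|p-q|=1$. In that case $p+q=2r+1$, and their difference is $(2Z)^{-1}\sum_jw_jj^{4r}$. Now~\eqref{eq:lagrange} gives $\theta=1/(2Z)$ and (iii).
\end{proof}

The next lemma is what allows moment matching against an adaptive learner. A \emph{test} is a randomized adaptive procedure that plays a bounded number of arms $x_t$, sees rewards $Y_t\in\{0,1\}$, and then accepts or rejects. Let $F(\mu)$ be its acceptance probability when the mean reward is $\mu$.

\begin{lemma}\label{lem:taylor}
Let $1/4\le\mu\le3/4$. Let $h$ be a bounded real function with $\sum_th(x_t)^2\le\gamma$ on every run of the test. Put
\[
\zeta_t=\frac{Y_t-\mu(x_t)}{\mu(x_t)(1-\mu(x_t))},\qquad F_r(h)=\E_\mu\Big[\mathbf 1_{\mathrm{accept}}\sum_{t_1<\dots<t_r}\prod_{j=1}^rh(x_{t_j})\zeta_{t_j}\Big].
\]
Then $|F_1(h)|\le3\sqrt\gamma$, and $|F_r(h)|\le2^{-r}e^{11\gamma}$ for all $r$. If $0\le\mu+h\le1$, then $F(\mu+h)=\sum_{r\ge0}F_r(h)$.
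\end{lemma}

\begin{proof}
The likelihood ratio of $\mu+h$ against $\mu$ is $\prod_t(1+h(x_t)\zeta_t)$. Expanding the product gives the last claim.

Under $\mu$, given the past and $x_t$, the variable $\zeta_t$ has mean zero and variance at most $16/3$. Thus $\E_\mu(\sum_th(x_t)\zeta_t)^2\le16\gamma/3$, which bounds $F_1$. For complex $z$ with $|z|=2$, the conditional mean of $|1+zh(x_t)\zeta_t|^2$ is at most $\exp(\frac{64}3h(x_t)^2)$. The running product of the quotients of these two quantities is a supermartingale, so
\[
\E_\mu\prod_t|1+zh(x_t)\zeta_t|^2\le e^{64\gamma/3}.
\]
Hence the polynomial $\sum_rF_r(h)z^r$ has modulus at most $e^{32\gamma/3}$ on $|z|=2$. Cauchy's estimate bounds its coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
R=4\cdot64^{2d},\qquad\eta=R\ep,\qquad\ell=\min\Big\{\Big\lfloor\frac{B}{4\pi R}\Big\rfloor,N^3\Big\},\qquad D=D_\ell,\qquad b=\frac1{100d}.
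\]
We choose the constants in~\eqref{eq:range} so that $\eta\le1/4$, $\ell\ge20R$, $n^3\le M$, and the estimates below that require large $n$ hold. Fix a PAC learner whose worst-case expected number of shots is $Q'<\infty$, and let $T=\lfloor4Q'\rfloor$.

\medskip\noindent\emph{Step 1: random landscapes.}
Give each pair $(f,k)\in[2d]\times[M]$ a \emph{type} $\beta\in\{0,1\}$. Draw $\xi_{f,k}$ as a copy of $\xi^\beta$ and $\omega_{f,k}$ uniformly from $\{0,\dots,\ell-1\}$, all independently. For $s\in[0,1]^d$ define
\[
a_f(y)=\frac1{8M}\sum_{k=1}^M\xi_{f,k}\,\ee(\omega_{f,k}y),\qquad\mu_s(x)=\frac12+\eta\re\prod_{i=1}^da_{2i-1}(x_i-s_i)\,a_{2i}(x_i-s_i).
\]
If $\mu_s$ leaves $[0,1]$, we clip it, so that it always defines a Bernoulli bandit.

Suppose that all terms of $a_f$ have the same type $\beta$, so that $\E a_f=\beta\theta D/8$. Call $a_f$ \emph{regular} if
\[
\sum_k|\xi_{f,k}|\le7M\qquad\text{and}\qquad\|a_f-\beta\theta D/8\|_\infty\le\sigma:=C_0\sqrt{n/N}.
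\]
By Hoeffding's inequality, the first condition fails with probability at most $e^{-18M/n^4}$, whatever the types are. For the second, fix $y$. The real and imaginary parts of $8M(a_f(y)-\E a_f(y))$ are sums of $M$ independent centred terms, bounded by $2n^2$ and of variance at most $24$. By Bernstein's tail bound, for a constant $A$ and large $n$, each exceeds $A\sqrt{nM}$ in modulus with probability at most $2e^{-A^2n/50}$. Take a union bound over $8\ell\le8N^3$ equally spaced points and apply (S). For a suitable $C_0$ and large $n$, the factor $a_f$ is then regular with probability at least $1-N^{-2}$.

We take $n$ so large that $2d\sigma\le1/R$. A regular factor satisfies $|a_f|\le\min\{1,G\}$, where $G=|D|+\sigma$.

\medskip\noindent\emph{Step 2: a test with a budget.}
For $y\in\RR^d$ let
\[
\cost(y)=\eta^2\sum_{i=1}^d\Big(|D(y_i)|^2+\frac{n^3}{M^2}\Big)\,G(y_i)^2\prod_{j\ne i}G(y_j)^4 .
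\]
By~\eqref{eq:dirichlet}, the integrals of $|D|^2G^2$, $G^2$ and $G^4$ over $[0,1]$ are at most $4/\ell$, $2/\ell+2\sigma^2$ and $8/\ell+8\sigma^4$. Therefore
\begin{equation}\label{eq:cost}
\bar c:=\int_{[0,1]^d}\cost\le C\ep^2\Big(\frac1\ell+\frac{n^4}{N^3}\Big)\Big(\frac1\ell+\frac{n^2}{N^2}\Big)^{d-1}.
\end{equation}

For each $s$ we define a test. It runs the learner for at most $T$ shots and charges $\cost(x-s)$ for a shot at $x$. If one of these shots would raise the total charge above $b^2$, the test accepts without making that shot. If the learner stops, the test accepts when $\|\hat x_1-s_1\|\le R/\ell$. In all other cases it rejects. The test depends on $s$, but not on the $\xi_{f,k}$ or $\omega_{f,k}$. Let $\pi_\beta(s)$ be its acceptance probability on $\mu_s$, averaged over these variables, when all terms have type $\beta$.

\medskip\noindent\emph{Step 3: all terms of type $1$.}
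Suppose that all factors are regular. By Lemma~\ref{lem:circuit}, $\mu_s$ comes from a circuit. It satisfies the promise, since $2\pi\ell\le B$ and $4\pi\eta\ell\le\ep B$. As $\theta/8\ge1/64$,
\[
\mu_s(s)\ge\tfrac12+\eta\,(64^{-2d}-2d\sigma)\ge\tfrac12+3\ep .
\]
If $\|x_1-s_1\|>R/\ell$, then $|a_1(x_1-s_1)|\le1/(2R)+\sigma\le1/R$, and so $\mu_s(x)\le\frac12+\ep$. Hence the test accepts whenever the learner would return an $\ep$-optimal arm within $T$ shots. By Markov's inequality this has probability at least $1-\delta-\frac14\ge\frac12$. For large $n$ we obtain
\begin{equation}\label{eq:planted}
\pi_1(s)\ge\tfrac12(1-2dN^{-2})\ge0.45 .
\end{equation}

\medskip\noindent\emph{Step 4: all terms of type $0$.}
Given $\omega$, the variable $\xi^0\ee(-\omega s_i)$ has the law of $\xi^0$. So the law of the function $\mu_s$ does not depend on $s$. If $s$ is uniform, the first $T$ shots of the learner and any output it gives by then are thus independent of $s$. The expected total charge of these shots is at most $T\bar c$. By Markov's inequality,
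\begin{equation}\label{eq:null}
\int_{[0,1]^d}\pi_0(s)\,ds\le\frac{T\bar c}{b^2}+\frac{2R}\ell\le\frac{T\bar c}{b^2}+0.1 .
\end{equation}

\medskip\noindent\emph{Step 5: changing one type.}
Fix $s$. Change the types from $0$ to $1$ one at a time, finishing each factor before starting the next. Consider the step that changes $(f,k)$, and let $i=\lceil f/2\rceil$. Condition on all other terms. Except with probability $2dN^{-2}$, the other factors are regular and $\sum_{k'\ne k}|\xi_{f,k'}|\le7M$. Assume this.

Write $y=x-s$, and let $\Pi(x)$ be the product of the other $2d-1$ factors in $\mu_s(x)$. Then $|\Pi(x)|^2\le G(y_i)^2\prod_{j\ne i}G(y_j)^4$. Let $\mu^\circ$ be the landscape with the term $(f,k)$ deleted. With $(\xi,\omega)=(\xi_{f,k},\omega_{f,k})$ we have
\[
\mu_s=\mu^\circ+h_{\xi,\omega},\qquad h_{\xi,\omega}(x)=\frac{\eta}{8M}\re\big[\xi\,\ee(\omega y_i)\,\Pi(x)\big].
\]
Since $|\xi|\le n^2\le M$, all factors have modulus at most $1$. So both $\mu^\circ$ and $\mu_s$ take values in $[1/4,3/4]$, and there is no clipping. We expand $F(\mu_s)$ around $\mu^\circ$ by Lemma~\ref{lem:taylor} and compare the expectations of each $F_r(h_{\xi,\omega})$ under the two types.
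\begin{itemize}
\item The term $r=0$ does not depend on the type.
\item The term $r=1$ is linear in $h$. Under type $0$ its expectation is zero. Under type $1$ it is $F_1(\bar h)$, where $\bar h(x)=\frac{\eta\theta}{8M}\re[D(y_i)\Pi(x)]$. We have $\bar h(x)^2\le\cost(y)/M^2$, so the budget gives $|F_1(\bar h)|\le3b/M$.
\item For fixed $\omega$, the term $F_r(h_{\xi,\omega})$ is a homogeneous polynomial of degree $r$ in $\xi$ and $\bar\xi$. For $2\le r\le2n$ its two expectations agree, by Lemma~\ref{lem:moments}(iii).
\item Since $|\xi|\le n^2$, we have $h_{\xi,\omega}(x)^2\le\frac n{64}\cost(y)$, so we may take $\gamma=n/64$. Under either type, the terms with $r>2n$ have total modulus at most $4^{-n}e^{11n/64}\le3^{-n}$.
\end{itemize}
Each step therefore changes the acceptance probability by at most $3b/M+2\cdot3^{-n}+2dN^{-2}$. There are $2dM\le N/2$ steps, so for large $n$
\begin{equation}\label{eq:hybrid}
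|\pi_1(s)-\pi_0(s)|\le6db+(2/3)^n+d/N\le0.1 .
\end{equation}

Together, \eqref{eq:planted}, \eqref{eq:null} and~\eqref{eq:hybrid} give $4Q'\ge T\ge b^2/(4\bar c)$. The theorem follows from~\eqref{eq:cost} and $1/\ell\le C/B+N^{-3}$.
\end{proof}

\section{Proofs of Section~\ref{sec:alg}}\label{app:alg}

We estimate means by the median of means~\cite{lugosi}, applied to real and imaginary parts.
\begin{itemize}
\item[] (M) If $\E|Z|^2\le v$ and $0<t^2\le v$, then $O(vt^{-2}\log(2/\delta))$ independent copies of $Z$ yield an estimate within $t$ of $\E Z$ with probability at least $1-\delta$.
\end{itemize}

\subsection{Screen and Project}

Let $q\ge2$ and $g:\ZZ_q^d\to[0,1]$. A \emph{sample} at $x$ is an independent variable in $[0,1]$ with mean $g(x)$. Norms $\|\cdot\|_2$ refer to the uniform probability measure. In the next lemma we single out one coordinate and write $x=(y,z)$ with $y\in\ZZ_q$ and $z\in\ZZ_q^{d-1}$.

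\begin{lemma}\label{lem:screen}
Let $(\kappa_a)$ be at most $q$ known functions on $\ZZ_q$ with $\|\kappa_a\|_2\le1$, and put $\phi_a(z)=\E_y[\kappa_a(y)g(y,z)]$. Let $0<\eta\le1/2$ and $b=\log(q/\eta)$. With $Cb^4/\eta^2$ samples one can flag a set of indices such that, with probability at least $1-1/(16d)$:
\begin{enumerate}
\item[(i)] every $a$ with $\|\phi_a\|_2>\eta$ is flagged;
\item[(ii)] no $a$ with $\phi_a\equiv0$ is flagged;
\item[(iii)] at most $Cb^3\eta^{-2}\sum_a\|\phi_a\|_2^2$ indices are flagged.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the levels $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\eta/4$. There are at most $Cb$ of them. For each level, draw $J_\lambda=\lceil C_1b^2\lambda^2/\eta^2\rceil$ independent uniform points $z$. At each $z$, take $\lceil C_2b/\lambda^2\rceil$ samples with uniform $y$, and use them to estimate every $\phi_a(z)$ by (M) with $v=1$. Flag $a$ if, at some level $\lambda$, one of its estimates has modulus at least $\lambda/2$. This takes $Cb^4/\eta^2$ samples.

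Since $|\phi_a|\le1$ and the smallest level is below $\eta/2$,
\[
\|\phi_a\|_2^2\le\eta^2/4+\sum_\lambda4\lambda^2\Pr_z(|\phi_a(z)|\ge\lambda).
\]
So if $\|\phi_a\|_2>\eta$, some level has $\Pr_z(|\phi_a(z)|\ge\lambda)\ge c\eta^2/(b\lambda^2)$. For large $C_1$, except with probability $1/(48d)$, such a point $z$ is drawn at that level for every such $a$.

There are at most $Cqb^3/\eta^2$ estimates. For large $C_2$, except with probability $1/(48d)$, each has error at most $\lambda/4$, where $\lambda$ is its level. This gives (i) and (ii). It also shows that each flagged $a$ has a drawn point $z$, at some level $\lambda$, with $|\phi_a(z)|\ge\lambda/4$. The expected number of such triples $(a,\lambda,z)$ is at most
\[
\sum_\lambda J_\lambda\,\frac{16}{\lambda^2}\sum_a\|\phi_a\|_2^2\le Cb^3\eta^{-2}\sum_a\|\phi_a\|_2^2 .
\]
Markov's inequality gives (iii), except with probability $1/(48d)$.
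\end{proof}

\begin{lemma}\label{lem:cyclic}
Suppose that the Fourier transform of $g$ is supported in $\Lambda_1\times\dots\times\Lambda_d$, for unknown sets with $|\Lambda_i|\le k\le q$. With $Cqk^{d-1}\ep^{-2}\log^C(q/\ep)$ samples, Algorithm~\ref{alg:sp} estimates all values of $g$ within $\ep$, with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $\eta^2=\ep^2/(4d^2qk^{d-1})$ and $b=\log(q/\eta)\le C\log(q/\ep)$. In each coordinate $i$ we apply Lemma~\ref{lem:screen} twice, with fresh samples. All $2d$ applications succeed with probability at least $7/8$, and we assume that they do.

First take $\kappa_\nu(y)=\ee(-\nu y/q)$ for $\nu\in\ZZ_q$, and let $F_i$ be the flagged set. By (ii), $F_i\subseteq\Lambda_i$. Let $P_i$ keep the Fourier coefficients whose $i$-th frequency lies in $F_i$, and put $g_i=g-P_ig$. By (i) and Parseval's identity, $\|g_i\|_2^2\le k\eta^2$.

Next take $\kappa_t(y)=q^{-1/2}\sum_{\nu\notin F_i}\ee(\nu(t-y)/q)$ for $t\in\ZZ_q$, and let $H_i$ be the flagged set. Now $\phi_t=q^{-1/2}g_i(t,\cdot)$, so $\sum_t\|\phi_t\|_2^2=\|g_i\|_2^2$. By (iii), $|H_i|\le Cb^3k$. The algorithm aborts if this bound or $|F_i|\le k$ is violated.

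If $t\notin H_i$, then $\|g_i(t,\cdot)\|_2\le\eta\sqrt q$ by (i). The function $g_i(t,\cdot)$ has at most $k^{d-1}$ nonzero Fourier coefficients. By the Cauchy--Schwarz inequality, their moduli sum to at most $\ep/(2d)$.

Fix $x$ and let $S=\{i:x_i\notin H_i\}$. We have the telescoping identity
\[
g-\Big(\prod_{i\in S}P_i\Big)g=\sum_{i\in S}\Big(\prod_{j\in S,\,j<i}P_j\Big)g_i .
\]
At $x$, the $i$-th term on the right is a partial sum of the Fourier series of $g_i(x_i,\cdot)$. So the left side has modulus at most $\ep/2$ at $x$.

It remains to estimate $(\prod_{i\in S}P_i)g$ at $x$ within $\ep/2$. Keep the coordinates outside $S$ fixed, draw $(y_i)_{i\in S}$ uniformly, and take a sample $Y$ there. The variable
\[
Y\prod_{i\in S}\sum_{\nu\in F_i}\ee(\nu(x_i-y_i)/q)
\]
is unbiased and has second moment at most $k^{|S|}$. The same samples serve all values of $(x_i)_{i\in S}$. There are $2^d$ sets $S$, and at most $(Cb^3k)^{d-|S|}$ choices of the fixed coordinates for each. By (M), $Cb^{3d+1}k^d/\ep^2$ samples make all $q^d$ estimates accurate with probability at least $7/8$. Since $k\le q$, the total is as claimed.
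\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Let $m=2\lceil C_3\log(L/\ep)\rceil$ for a large constant $C_3$, and define the window
\[
w(t)=\prod_{i=1}^d\Big(\frac{\sin8t_i}{8t_i}\Big)^m .
\]
Its Fourier transform, taken with the characters $\ee(\cdot)$, is supported in $[-2m,2m]^d$. On the \emph{core} $\{t:\max_i|t_i|\le1/(8\sqrt m)\}$ we have $w\ge(5/6)^d$, because $\sin u/u\ge1-u^2/6$.

Consider a box in $[0,1]^d$ with centre $o$ and side lengths $h_i$. Put $f(t)=\mu((o_i+h_it_i)_i)$ for $t\in\RR^d$, and
\[
g(t)=\frac12\sum_{j\in\ZZ^d}w(t+j)f(t+j).
\]
Since $0\le f\le1$ on $\RR^d$,
\begin{equation}\label{eq:window}
0\le g-wf/2\le C4^{-m}\qquad\text{on }[-\tfrac12,\tfrac12]^d .
\end{equation}
In particular $0\le g\le1$. The Fourier coefficients of $g$ are the values of the Fourier transform of $wf/2$ at integer points. By~\eqref{eq:fourier}, $g$ is therefore a trigonometric polynomial with at most $(4m+1)N^2$ frequencies in each coordinate. Under (Gen), these frequencies are at most $\ell=\lceil L\rceil+2m$ in modulus.

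Let $q=\lceil4dL/\ep\rceil$ under (Lip) and $q=8\ell$ under (Gen). In both cases $q\le CmB$. The restriction of $g$ to $(q^{-1}\ZZ/\ZZ)^d$ satisfies the hypothesis of Lemma~\ref{lem:cyclic} with $k=\min\{q,(4m+1)N^2\}$. We run Algorithm~\ref{alg:sp} with accuracy $\ep'=c_1\ep$, for a small constant $c_1$.

When it asks for a sample at $t\in[-\frac12,\frac12]^d$, we take a shot $Y$ at the corresponding point of the box and return a Bernoulli variable with parameter $w(t)Y/2$. By~\eqref{eq:window}, its law is within $C4^{-m}$ in total variation of a Bernoulli variable with mean $g(t)$. The number of samples is at most $(mL/\ep)^C$, with $C$ independent of $C_3$. For large $C_3$ the total error is thus at most $1/12$, and the run succeeds with probability at least $2/3$.

Under (Gen), we then choose a real trigonometric polynomial of degree at most $\ell$ in each variable that is within $\ep'$ of the estimates on the grid. Applying (S) in each coordinate shows that it is within $2^{d+1}\ep'$ of $g$ everywhere. In both cases we now divide by $w/2$. For small $c_1$ and large $C_3$, this estimates $f$ within $\ep/4$. The estimate holds on the whole core under (Gen), and at the grid points of the core under (Lip). In the latter case, every point of the core is within $1/q\le\ep/(4dL)$ of such a grid point in each coordinate.

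We use boxes with $h_i=2\min\{o_i,1-o_i\}$. In coordinate $i$, the core of such a box is the interval around $o_i$ of radius $\min\{o_i,1-o_i\}/(4\sqrt m)$. With centres spaced geometrically towards the boundary, $(C\sqrt m\log(L/\ep))^d$ cores cover $[\frac{\ep}{4dL},1-\frac{\ep}{4dL}]^d$. By the Lipschitz property, one of the points at which we estimate $\mu$ is $\ep/2$-optimal.

For each box, repeat the procedure $C(\log m+\log(1/\delta))$ times and take pointwise medians. With probability at least $1-\delta$, a majority of the runs succeeds in every box, and all medians are within $\ep/4$. A point with the largest estimate is then $\ep$-optimal. The bound on the number of shots follows from $qk^{d-1}\le Cm^dB\min\{B,N^2\}^{d-1}$.
\end{proof}

\subsection{Guess and Compare}

For each coordinate $i$, draw $u_i\in[K,2K]$ and $v_i\in[0,1]$ uniformly and independently. Let $X_i=[0,1]\cap\{(v_i+j)/u_i:j\in\ZZ\}$ and $X=\prod_iX_i$.

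\begin{lemma}\label{lem:grid}
With $K$ as in Theorem~\ref{thm:gc}, the grid $X$ contains an $\ep/2$-optimal arm with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
If $K\ge2dL/\ep$, this follows from the Lipschitz property. Otherwise $K\ge16dp^N/\delta$, where $p=\lceil4\pi d/\ep\rceil$. Let $x^*$ be a maximizer and
\[
S_i=\{t\in[0,1]:\|e^{-\ii tV_i}-e^{-\ii x_i^*V_i}\|\le\ep/(2d)\}.
\]
By~\eqref{eq:lip}, it suffices that $X_i$ meets $S_i$ for every $i$.

Cut the unit circle into $p$ equal arcs. Classify $t\in[0,\frac12]$ by the arcs that contain the $N$ numbers $e^{-\ii t\lambda_{i,a}}$. Some class has measure at least $p^{-N}/2$. The differences of its elements lie in the symmetric set $\{t\in[-\frac12,\frac12]:\|e^{-\ii tV_i}-I\|\le\ep/(2d)\}$. Each half of this set thus has measure at least $p^{-N}/4$. One of the halves stays in $[0,1]$ when translated by $x_i^*$, so the measure $|S_i|$ is at least $p^{-N}/4$.

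Let $\chi$ be the Fourier transform of $\mathbf 1_{S_i}$. For fixed $u$, the $1$-periodic function $v\mapsto u^{-1}\sum_j\mathbf 1_{S_i}((v+j)/u)$ has Fourier coefficients $\chi(ru)$, $r\in\ZZ$. At random $(u_i,v_i)$, it therefore has mean $|S_i|$ and variance
\[
\frac1K\sum_{r\ne0}\int_K^{2K}|\chi(ru)|^2\,du=\frac1K\int_\RR|\chi(\nu)|^2\sum_{\substack{r\ge1\\|\nu|/(2K)\le r\le|\nu|/K}}\frac1r\,d\nu\le\frac{2|S_i|}K .
\]
By Chebyshev's inequality, $X_i$ misses $S_i$ with probability at most $2/(K|S_i|)\le\delta/(2d)$.
\end{proof}

Next we need a filter that predicts $k$ given harmonics at any point of the grid, including its ends. Exact one-sided reproduction can require variance of order $k^2$~\cite{ostrovskii}. A small additive error reduces this to about $k$. The construction is a classical Blaschke product; compare the continuous inequality in~\cite[Lemma 12.4]{erdelyi}.

\begin{lemma}\label{lem:filter}
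Let $z_1,\dots,z_k$ have modulus $1$, let $0<\alpha\le1/2$, and let $0\le j<J$ be integers. There are $\kappa_0,\dots,\kappa_{J-1}\in\CC$ with
\[
J\sum_t|\kappa_t|^2\le8k\log(2k/\alpha),\qquad\Big|\sum_t\kappa_tz_l^t-z_l^j\Big|\le\alpha\quad\text{for all }l\in[k].
\]
\end{lemma}

\begin{proof}
If $J<4k\log(2k/\alpha)$, take the indicator of $j$. Otherwise put $\lambda=2\log(2k/\alpha)/J$ and $r=e^{-\lambda}$, so that $k\lambda\le1/2$. By reversing the indices and conjugating the $z_l$, we may assume $j\le(J-1)/2$. The function
\[
A(z)=\prod_{l=1}^k\frac{1-\bar z_lz}{1-r^2\bar z_lz}=1+\sum_{t\ge1}A_tz^t
\]
is analytic for $|z|<r^{-2}$ and vanishes at every $z_l$. On the circle $|z|=1/r$, each factor has modulus $1/r$. By Parseval's identity,
\[
\sum_{t\ge1}|A_t|^2r^{-2t}=e^{2k\lambda}-1\le4k\lambda .
\]
Put $\kappa_{j+t}=-A_t$ for $1\le t\le\lfloor J/2\rfloor$, and let all other entries be zero. The first bound follows. By the Cauchy--Schwarz inequality and $1-r^2\ge\lambda$, the error at $z_l$ is at most
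\[
\sum_{t>J/2}|A_t|\le\sqrt{4k\lambda}\,\frac{r^{J/2}}{\sqrt{1-r^2}}\le2\sqrt k\,e^{-\lambda J/2}\le\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gc}]
Condition on the grid. Number the points of $X_i$ in increasing order by $0,\dots,J_i-1$, where $J_i\le2K+1$, and identify $X$ with the set of index vectors. Put $z_{i,a}=e^{-\ii\lambda_{i,a}/u_i}$. By~\eqref{eq:fourier}, $\mu(j)$ is a sum of $N^{2d}$ terms $\prod_i(z_{i,a_i}\bar z_{i,b_i})^{j_i}$ with coefficients of modulus at most $1$. Set
\[
k=2N^2,\qquad\alpha=\frac{\ep}{96dN^{2d}},\qquad\Gamma=8k\log\frac{2k}\alpha,\qquad R=\Big\lceil\frac{2\pi(2K+1)(1+\sqrt\Gamma)}{\alpha}\Big\rceil .
\]
A guess is an array $g=(g_{i,a})$ of $dN$ roots of unity of order dividing $R$. Let $g^*$ be a guess with $|g^*_{i,a}-z_{i,a}|\le\pi/R$ for all $i,a$.

Fix an unordered pair $\{g,g'\}$ of guesses, possibly equal, and a point $j\in X$. In coordinate $i$, apply Lemma~\ref{lem:filter} at $j_i$ to the $k$ numbers $g_{i,a}\bar g_{i,b}$ and $g'_{i,a}\bar g'_{i,b}$. Let $\kappa$ be the tensor product of the $d$ filters, and define
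\[
\mu_{\{g,g'\}}(j)=\re\sum_{t\in X}\kappa(t)\mu(t).
\]

Suppose that one of the two guesses is $g^*$. Each true ratio $z_{i,a}\bar z_{i,b}$ is within $2\pi/R$ of a guessed one, and each filter has $\ell^1$ norm at most $\sqrt\Gamma$. So each filter reproduces the true ratios with error at most $\alpha+2\pi J_i(1+\sqrt\Gamma)/R\le2\alpha$. It follows that
\[
|\mu_{\{g^*,g'\}}(j)-\mu(j)|\le N^{2d}\big((1+2\alpha)^d-1\big)\le4d\alpha N^{2d}=\ep/24 .
\]

If $Y$ is a shot at a uniform point $t\in X$, then $|X|\,Y\re\kappa(t)$ has mean $\mu_{\{g,g'\}}(j)$ and second moment at most $\Gamma^d$. There are at most $R^{2dN}(2K+1)^d$ such means, and $\log R\le C\log(KN/\ep)$. By (M), the stated number of shots gives estimates $\hat\mu_{\{g,g'\}}(j)$ that are all within $\ep/24$ of their means, with probability at least $1-\delta/2$.

On this event, every $\hat\mu_{\{g^*,g'\}}(j)$ is within $\ep/12$ of $\mu(j)$. So $g^*$ passes the comparison in Algorithm~\ref{alg:gc}. Any guess $g$ that passes satisfies, for all $j$,
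\[
|\hat\mu_{\{g,g\}}(j)-\mu(j)|\le|\hat\mu_{\{g,g\}}(j)-\hat\mu_{\{g,g^*\}}(j)|+\ep/12\le\ep/4 .
\]
The output is therefore within $\ep/2$ of the best arm of $X$, and Lemma~\ref{lem:grid} completes the proof of the first claim.

If the spectra lie in a known list, take as guesses the arrays $(z_{i,a})$ computed from the candidates. There are then at most $e^{2H}(2K+1)^d$ means to estimate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the upper bounds, use Theorem~\ref{thm:sp} when $B\le N^3$. Use Theorem~\ref{thm:gc} when $B\ge N^3$; in that case $\log(KN/\ep)\le C\log(L/\ep)$, and known spectra correspond to $H=0$. The lower bounds are Theorem~\ref{thm:lower} and Proposition~\ref{prop:known}. The powers of $n$ in Theorem~\ref{thm:lower} affect its value only if $B>\min\{N^2/n^2,N^3/n^4\}$, and then $n\le C\log(L/\ep)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
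Apply Theorem~\ref{thm:gc} with $L=\infty$. For fixed $\delta$ we have $\log K=O(N\log(1/\ep))$.
\end{proof}

\end{document}
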